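# Maximal breakdown points for sparse regression with discrete predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-breakdown results for regularized regression commonly assume a sample in general position, a hypothesis that binary predictors violate in large samples. We determine how much robustness remains attainable without it, when the error must stay bounded uniformly over sparse coefficient vectors. Consider $n$ observations, an intercept, and $d$ independent fair binary predictors with $\log d=o(n)$, of which at most $s$ are active. The largest tolerable fraction of outliers is asymptotically
$$\frac12\left[1-\max\left\{\frac12,\ \frac sn,\ \frac{2s\log(d/s)}{n\log(es)}\right\}\right]_+ .$$
Below this value, a trimmed estimator that is given $s$ and the trimming number has breakdown probability tending to zero. Above it, the breakdown probability of every estimator tends to one, and this remains true for every nonadaptive binary design, random or planned. When the coefficients may be chosen after the random design is seen, the same formula holds with $\min(2s,d)$ in place of $s$. The thresholds extend to unequal class probabilities, genotypes, counts, and designs that also contain continuous predictors.

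**Keywords**

Breakdown point, sparse regression, binary predictors, general position, coin weighing

## 1 Introduction

Medical studies that call for variable selection often record predictors as indicators, genotypes or counts. Such studies also contain outliers. It is therefore useful to know what fraction of outliers a sparse regression procedure can possibly withstand when the predictors are discrete.

Suppose that the observations satisfy
$$Y_i=X_i^T\beta+e_i,\qquad i=1,\ldots,n,\tag{1}$$
where $\beta\in\mathbb R^p$ consists of an intercept and $p-1$ slopes, at most $s$ of which are nonzero. Karunamuni, Kong and Tu [1] proposed a doubly adaptive penalized estimator with the oracle properties. With suitable tuning, their lower bound on its breakdown point is the smaller of $(n-p)/2n$ and the breakdown point of an initial estimator. The bound assumes general position. A binary predictor is constant on at least half of the sample, so in a model with an intercept this assumption fails whenever $n>2p$. Yet their simulations changed little when binary predictors were included. They also asked for an extension to $p\gg n$. We find the limit of any such extension to discrete predictors.

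For regression equivariant estimators, Davies [2] and Mili and Coakley [3] expressed the maximal breakdown point through the largest number of design points on a hyperplane. Alfons et al. [4] and Thompson [5] studied sparse trimmed estimators. Christidis and Cohen Freue [6] gave a breakdown formula for subset selection that involves twice the sparsity. These works do not evaluate the hyperplane count for a discrete design with a growing number of predictors.

The closest results come from combinatorics. Bshouty and Mazzawi [7] showed that $O(s\log d/\log s)$ binary measurements identify every $s$-sparse real vector in $\mathbb R^d$. For coefficients in $\{0,1\}$ and error-free data, Djackov's lower bound $2s\log(d/s)/\log s$ [8] is attained by random designs in sublinear sparsity regimes [9,10]. For coin weighing with two known weights, Bshouty [11] showed that $1/4$ is the limiting fraction of wrong answers, and found the order of the number of weighings below it. Ferber et al. [12] proved that every $\alpha n$ columns of an $n\times d$ random sign matrix, $0<\alpha<1$, are independent up to the threshold $d=n^{1+1/(2\alpha)+o(1)}$. As far as we know, the sharp trade-off between outliers, sparsity and dimension has not been determined for real coefficients.

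We determine it for independent integer-valued predictors with $\log d=o(n)$, under a characteristic function bound and a moment bound. Theorem 1 gives the threshold when the coefficients do not depend on the design. Theorem 2 shows that no nonadaptive design with a fixed number of levels improves on independent uniform levels. Theorem 3 gives the threshold for the worst coefficients at the observed design. The threshold of [12] is the point where the last curve reaches zero, in the case of fair binary predictors and linear sparsity.

Section 2 describes the designs and the estimator. Section 3 states the main results, Section 4 gives two applications, and Section 5 concludes. All proofs of the theorems are in Appendix 1.

## 2 Sparse regression with discrete predictors

### 2.1 Design conditions

Write the design matrix as $X=[\mathbf 1,B,W]$. Here $B$ has $d\ge1$ integer-valued columns, $W$ has $q\ge0$ further columns, and $p=1+d+q$. The *support* of a coefficient vector is its set of nonzero slopes. Let $\Theta_s$ be the set of vectors whose support has size at most $s$, where $1\le s\le p-1$.

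The errors are arbitrary, except that the joint law of $(X,e)$ does not depend on $\beta$. Subscripts such as $X_I$ select rows, $\|\cdot\|$ is the Euclidean norm, and $\langle\theta\rangle$ is the distance from $\theta$ to the nearest integer.

Fix constants $a\in(0,1]$ and $A\ge1$. The numbers $d,q,s$ and a variance scale $\nu\ge1$ may depend on $n$. We use three conditions.

**D1.** The entries of $B$ are independent and identically distributed within each column. For all real $\theta$,
$$|Ee^{2\pi\mathrm i\theta B_{ij}}|\le e^{-a\nu\langle\theta\rangle^2},\qquad E|B_{ij}|^3\le A\nu^{3/2}.$$

**D2.** If $q\ge1$, then given $B$ the matrix $W$ has a density on $\mathbb R^{n\times q}$.

**D3.** $\log d=o(n)$.

Condition D1 holds with $\nu=1$ for laws on a fixed set $\{0,\ldots,K-1\}$ that give probability at least $\pi_0>0$ to both 0 and 1. Indeed, the squared modulus of the characteristic function is then at most $1-16\pi_0^2\langle\theta\rangle^2$. Different columns may have different laws.

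It also covers Poisson counts with means of order $\nu$, and binomial counts with $\nu$ trials and success probabilities bounded away from 0 and 1. For these one subtracts the integer part of the mean, which only reparametrizes the intercept.

Let $\tau=\max_{j,x}P(B_{1j}=x)$ and $\log^+=\max(\log,0)$. Define
$$\lambda(k)=\frac{2k\log^+(d/k)}{n\log(e\nu k)},\qquad \psi(k)=\min\Big\{1,\max\Big(\tau,\frac kn,\lambda(k)\Big)\Big\},\qquad b_n(k)=\frac{1-\psi(k)}2.\tag{2}$$

### 2.2 Proposed method

Given $s$ and an integer $0\le m<n/2$, put
$$Q(\gamma)=\min_{|I|=n-m}\|Y_I-X_I\gamma\|.$$
Let $\tilde\beta$ be any pilot estimator. Set $\hat\beta=\tilde\beta$ if $\tilde\beta\in\Theta_s$ and $Q(\tilde\beta)\le n$. Otherwise let $\hat\beta$ minimize $Q$ over $\Theta_s$, with a fixed rule for ties. This fallback is robust subset selection [5].

Suppose that at most $m$ observations have been replaced, in both predictors and responses. Then $Q(\beta)\le\|e\|$, and hence $Q(\hat\beta)\le n+\|e\|$. At least $n-2m$ of the rows retained by $\hat\beta$ are unaltered. Thus, for the original design,
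$$\|X_J(\hat\beta-\beta)\|\le n+2\|e\|\quad\text{for some }J\text{ with }|J|=n-2m.\tag{3}$$

### 2.3 Oracle and efficiency properties

On uncontaminated data, suppose that $P(\tilde\beta\in\Theta_s)\to1$ and $\|Y-X\tilde\beta\|=o_P(n)$. Since $Q(\tilde\beta)\le\|Y-X\tilde\beta\|$, we have $P(\hat\beta=\tilde\beta)\to1$.

For fixed $p$ and iid observations with finite second moments, every oracle estimator meets these two requirements. In that case $\hat\beta$ inherits its selection consistency and limiting distribution. Requiring the oracle properties therefore does not lower the thresholds below.

## 3 Robustness properties

The definition of breakdown used in [1] asks only that an estimate stay bounded. Without equivariance it admits no useful upper bound [13], because a constant estimator never breaks down. We require the bound on the error to be uniform in $\beta$.

For a Borel estimator $T$, let
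$$D_m(T,\beta)=\sup_{Z^*}\|T(Z^*)-\beta\|,$$
where $Z^*$ ranges over the samples that differ from $(X,X\beta+e)$ in at most $m$ observations. This supremum is universally measurable. It does not depend on $\beta$ when $T$ is regression equivariant, so for such estimators uniformity is no extra requirement.

### 3.1 Minimax breakdown point

Define the *breakdown probability*
$$\Pi_m(T)=\lim_{R\to\infty}\ \sup_{\beta\in\Theta_s}P\{D_m(T,\beta)>R\}.$$

**Theorem 1.** *Assume D1–D3 and fix $\eta>0$. As $n\to\infty$:*

*(i) If $0\le m\le\{b_n(s)-\eta\}n$, then $\Pi_m(\hat\beta)\to0$.*

*(ii) If $m\ge\{b_n(s)+\eta\}n$, then $\inf_T\Pi_m(T)\to1$. This holds even if only responses may be altered.*

Each term in (2) corresponds to a way in which different coefficient vectors give the same fitted values on many rows. One predictor is constant on about $\tau n$ rows. Any $s+1$ columns are dependent on $s$ rows. Finally, on fewer than about $\lambda(s)n$ rows there are more supports than typical integer vectors of fitted values.

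Part (i) says that these three effects cannot be combined: only the largest matters. The next result shows that planning the design does not remove them.

**Theorem 2.** *Fix $K\ge2$ and assume D3. Let $X=[\mathbf 1,B,W]$ have any law, possibly degenerate, for which the entries of $B$ lie in $\{0,\ldots,K-1\}$. Then Theorem 1(ii) holds with $b_n(s)$ computed from $\tau=1/K$ and $\nu=1$.*

By Theorem 1(i), independent uniform entries, together with D2, attain this bound. It is therefore optimal over estimators and nonadaptive designs jointly.

### 3.2 Finite-sample breakdown point

At the observed $(X,e)$, define
$$\varepsilon_n^*(T)=\max\Big\{\frac mn:\ \sup_{\beta\in\Theta_s}D_m(T,\beta)<\infty\Big\},$$
with value zero if the set is empty. The least favorable $\beta$ may now depend on the design.

**Theorem 3.** *Assume D1–D3 and let $k=\min(2s,p-1)$. Then*
$$\max_T\varepsilon_n^*(T)=b_n(k)+o_P(1).$$
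*For fixed $\eta>0$ and any trimming number $0\le m\le\{b_n(k)-\eta\}n$, we have $P\{\varepsilon_n^*(\hat\beta)\ge m/n\}\to1$.*

## 4 Applications

### 4.1 A mixed design

One simulation in [1] has $n=100$ and 20 predictors, six of which are independent Bernoulli$(1/2)$ variables. The general-position value $(n-p)/2n$ is $0.40$.

With probability greater than $63/64$, some binary column contains at least 50 zeros. Two arbitrarily distant values of its coefficient can then be made to produce the same data by altering 25 responses in each sample. This argument needs no intercept. Every estimator then has $\varepsilon_n^*\le0.24$. The bound in [1] is not contradicted, since its hypothesis fails for this design.

### 4.2 High-dimensional binary designs

For fair binary predictors under D3, and a fixed outlier fraction $\varepsilon<1/4$, Theorem 1 places the sample size threshold at
$$n\sim\frac1{1-2\varepsilon}\max\Big\{s,\ \frac{2s\log(d/s)}{\log(es)}\Big\}.$$
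If $s\sim\alpha n$ and $d\sim n^\kappa$ with $\kappa>1$, then $\lambda(s)\to2\alpha(\kappa-1)$. Table 1 gives some resulting limits. When $\alpha\ge1/2$ and $\kappa\le3/2$, the term $s/n$ dominates, and discreteness costs nothing to first order.

**Table 1.** Limiting maximal breakdown points for fair binary predictors.

| $\alpha$ | $\kappa$ | $(1-\alpha)/2$ | Theorem 1 | Theorem 3 |
|---|---|---|---|---|
| 0.1 | 2 | 0.45 | 0.25 | 0.25 |
| 0.1 | 3 | 0.45 | 0.25 | 0.10 |
| 0.1 | 5 | 0.45 | 0.10 | 0 |
| 0.3 | 1.4 | 0.35 | 0.25 | 0.20 |
| 0.6 | 1.4 | 0.20 | 0.20 | 0 |
| 0.6 | 1.75 | 0.20 | 0.05 | 0 |

## 5 Concluding remarks

For the discrete designs considered here, the general-position value $(n-p)/2n$ must be replaced by (2). Sparsity permits a positive breakdown point with far more predictors than observations. With even one binary predictor, however, the breakdown points of Section 3 cannot exceed $1/4$ asymptotically.

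Our results concern boundedness of the error and give no rate for it. The fallback estimator requires a combinatorial search, and attainability is proved only for independent discrete predictors. We have not treated exponentially many discrete predictors. We also do not know whether a planned design can improve the third term in Theorem 3, although Theorem 2 excludes this for the minimax breakdown point.

## Appendix 1

Constants $c,C>0$ depend only on $a,A$ (on $K$ in Theorem 2) and may change from line to line. We take $\eta<1/2$ without loss of generality. Three standard facts are used.

**F1** (Kneser [17]). Nonempty compact subsets $U,V$ of a torus, with normalized Haar measure, satisfy $|U+V|\ge\min(1,|U|+|V|)$.

**F2** (McDiarmid [18]). If a function $M$ of $n$ independent arguments changes by at most one when one argument changes, then $P(|M-EM|\ge x)\le2e^{-2x^2/n}$.

**F3.** If a vector in $\mathbb R^j$ has independent coordinates with all atoms at most $\rho$, it lies in a given $i$-dimensional subspace with probability at most $\rho^{j-i}$. This holds because some $i$ coordinates determine the others on that subspace.

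### A.1 Solvability of a random linear system

Lemma 1 follows the level-set method of Halász [14]. Lemma 2 adapts the row replacement argument of Kahn, Komlós and Szemerédi [15], in the form given by Tao and Vu [16], to an arbitrary right-hand side and very sparse replacement rows.

Let $\xi\in\mathbb Z^j$ consist of the entries of one row of $B$ in $j$ given columns. For an integer $\ell\ge\sqrt\nu$, put $\mu=a\nu/(40\ell^2)$. Let $\zeta\in\mathbb Z^j$ have independent coordinates, equal to 0 with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$. Write
$$\rho(v)=\sup_xP(v^T\xi=x),\qquad \rho_0(v)=P(v^T\zeta=0).$$

**Lemma 1.** *Under D1, if $v\in\mathbb R^j$ has no zero coordinate, then*
$$\rho(v)\le C(\nu j)^{-1/2},\qquad \rho(v)\le\rho_0(v)/\ell+e^{-\mu j}.$$

*Proof.* Identify the additive group generated by $v_1,\ldots,v_j$ with $\mathbb Z^g$. On the torus $\mathbb R^g/\mathbb Z^g$, put $f(\theta)=\sum_i\langle\theta\cdot v_i\rangle^2$. Each $\theta\cdot v_i$ is uniform modulo one, so $\int f=j/12$. Fourier inversion and Hölder's inequality give
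$$\rho(v)\le\int e^{-a\nu f}\le\int_{-1/2}^{1/2}e^{-a\nu jx^2}\,dx\le C(\nu j)^{-1/2}.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$ and $4\pi^2<40$,
$$\rho_0(v)=\int\prod_i\{1-2\mu\sin^2(\pi\theta\cdot v_i)\}\ge\int e^{-a\nu f/\ell^2}.$$

Let $G(x)$ be the measure of $\{f\le x\}$. Because $\sqrt f$ is subadditive, the $\ell$-fold sum of this set lies in $\{f\le\ell^2x\}$. If $\ell^2x<j/12$, then $G(\ell^2x)<1$, and F1 gives $G(x)\le G(\ell^2x)/\ell$. Hence
$$\int e^{-a\nu f}=\int_0^\infty a\nu e^{-a\nu x}G(x)\,dx\le\frac1\ell\int e^{-a\nu f/\ell^2}+e^{-a\nu j/(12\ell^2)}.$$
This proves the second bound. ∎

**Lemma 2.** *Assume D1. Let $1\le t\le j<h$ be integers, let $\xi_1,\ldots,\xi_h$ be independent copies of $\xi$, and fix $u\in\mathbb R^h$. The probability that the system*
$$v_0+v^T\xi_i=u_i,\qquad i=1,\ldots,h,$$
*has a unique solution, and that $v$ has no zero coordinate, is at most*
$$C^h\left\{\ell^{-(j-t)}(\nu j)^{-(h-j-1)/2}+e^{-\mu t(h-j-1)}\right\}.\tag{4}$$

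*Proof.* Let $E_z$ be the event that $z=(v_0,v)$ is the unique solution. Only countably many $z$ can occur, and we consider those for which $v$ has no zero coordinate.

Some $j+1$ equations determine the solution. Conditioning on these equations shows that the solutions with $\rho(v)<4e^{-\mu t}$ have total probability at most $\binom h{j+1}(4e^{-\mu t})^{h-j-1}$.

Now suppose $\rho(v)\ge4e^{-\mu t}$. Put $r=j-t$ and take independent copies $\zeta_1,\ldots,\zeta_r$ of $\zeta$, independent of the $\xi_i$. Let $F_v$ be the event that they are linearly independent and orthogonal to $v$. By F3, each lies in the span of its predecessors with probability at most $e^{-\mu t}$. Lemma 1 gives $\rho_0(v)\ge3\ell\rho(v)/4$. Therefore
$$P(F_v)\ge\{\rho_0(v)-e^{-\mu t}\}^r\ge\{\ell\rho(v)/2\}^r.$$

On $E_z\cap F_v$, the vectors $(0,\zeta_i)$ can be completed to a basis of $\mathbb R^{j+1}$ by vectors $(1,\xi_i)$, $i\in U$, where $|U|=t+1$. Let $\pi_U(z)$ be the probability that $z$ is the unique solution of the $r$ equations $v^T\zeta_i=0$ together with the original equations indexed by $U$. For each $U$ we have $\sum_z\pi_U(z)\le1$. The other $h-t-1$ equations are independent of these, so
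$$P(E_z)P(F_v)\le\sum_U\pi_U(z)\,\rho(v)^{h-t-1}.$$
It follows that
$$P(E_z)\le(2/\ell)^r\rho(v)^{h-j-1}\sum_U\pi_U(z).$$
Apply the first bound of Lemma 1, and sum over $z$ and the at most $2^h$ sets $U$. ∎

### A.2 The number of rows on a sparse hyperplane

Let $\mathcal W$ be a nonrandom set of at most $2^n$ nonzero vectors in $\mathbb R^p$ with zero intercept. Let $\mathcal V$ consist of all nonzero vectors $\gamma+xw$, where $\gamma\in\Theta_k$, $x\in\mathbb R$, $w\in\mathcal W\cup\{0\}$, and $\gamma$ and $w$ have disjoint supports.

**Lemma 3.** *Assume D1–D3. With probability tending to one, uniformly in $\mathcal W$, every $v\in\mathcal V$ satisfies $X_i^Tv=0$ for fewer than $\{\psi(k)+\eta\}n$ indices $i$.*

*Proof.* Put $h=\lceil\{\psi(k)+\eta\}n\rceil$. We may assume $h\le n$, so that
$$\max\{\tau n,k,\lambda(k)n\}+\eta n\le h\le n.\tag{5}$$
Suppose $X_Iv=0$ with $|I|=h$ and $v\in\mathcal V$.

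*Removing the continuous columns.* Fix $I$, $w$, and a set $S$ of at most $k$ slopes disjoint from the support of $w$. Let $V$ be spanned by $w$, the intercept and the coordinates in $S$. Let $V_0\subseteq V$ consist of the vectors with zero $W$-component.

Extend a basis of $V_0$ to a basis of $V$. The added vectors have linearly independent $W$-components, so by D2 their images under $X_I$ have a joint density given $B$. For large $n$ we have $\dim V\le k+2\le h$. Thus, almost surely, $X_I$ is injective on $V$ whenever it is injective on $V_0$. There are finitely many triples $(I,w,S)$, so we may assume that $v$ has zero $W$-component.

*Choosing a minimal relation.* Add the $d$ coordinate vectors of the discrete slopes to $\mathcal W$, which then has at most $3^n$ elements. The vector $v$ has a nonzero slope. Consequently, for some $w\in\mathcal W$ supported on discrete columns, $X_Iw$ lies in the span of $\mathbf 1$ and the columns of $B_I$ in a set $S$. Here $|S|\le k$ and $S$ is disjoint from the support of $w$.

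Take $S$ minimal and put $j=|S|$. The representation of $X_Iw$ is then unique, and its coefficients on $S$ are all nonzero. We distinguish three cases, using a large constant $j_0=j_0(\eta,a,A)$.

*Case 1: $j>j_0$.* Put $N=\nu j$. The function $x/\log(e\nu x)$ is nondecreasing for $x\ge1$, and $j\log(ek/j)\le k$. Therefore
$$\log\binom dj\le j\log^+(d/k)+k\le\tfrac12\lambda(k)n\log(eN)+n.$$
By (5),
$$\binom dj\le e^{2n}N^{(h-\eta n)/2}.\tag{6}$$

For fixed $(I,w,S)$, condition on $u=X_Iw$, which is independent of the columns in $S$. Apply Lemma 2 with
$$t=\lceil\eta j/4\rceil,\qquad \ell=\big\lceil\max(\nu,N^{1-\eta/4})^{1/2}\big\rceil.$$
Since $(1-\eta/4)(j-t)\ge j-\eta n/2-1$, the first term in braces in (4) is at most $N^{1-h/2+\eta n/4}$. For large $n$, its product with (6) is at most $e^{2n}j_0^{-\eta n/8}$.

For the second term, put $H=\min(j,N^{\eta/4})$. We have $\mu t\ge a\eta H/640$ and $h-j-1\ge\eta n/2$. The term is thus at most $e^{-2c_1nH}$, where $c_1=a\eta^2/2560$.

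If $H=j$, then $\log\binom dj\le j\log d\le c_1nH$ for large $n$, by D3. If $H=N^{\eta/4}$, then (6) gives $\log\binom dj\le n(2+\log N)\le c_1nH$, provided $j_0$ is large. In either case the product of the second term and $\binom dj$ is at most $\exp(-c_1nj_0^{\eta/4})$.

There are at most $n6^n$ choices of $(j,I,w)$. For $j_0$ large enough, Case 1 therefore has probability at most $e^{-n}$.

*Case 2: $j\le j_0$ and $w$ has more than $j_0$ nonzero coordinates.* Condition on the columns in $S$. The coordinates of $X_Iw$ are independent, with atoms at most $Cj_0^{-1/2}$ by Lemma 1. By F3, the relation holds with probability at most $(Cj_0^{-1/2})^{h-j_0-1}$. There are at most $6^n(d+1)^{j_0}$ triples $(I,w,S)$, and $h\ge\eta n$. For $j_0$ large enough, the total is again at most $e^{-n}$ for large $n$.

*Case 3: $j\le j_0$ and $w$ has at most $j_0$ nonzero coordinates.* Now $X_I$ has a null vector involving at most $2j_0$ discrete columns and the intercept. Take a minimal such relation. It expresses one column of $B_I$ uniquely through $\mathbf 1$ and the others, and its coefficients are determined by at most $2j_0$ rows.

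There are $e^{o(n)}$ choices of these columns and rows. Condition on the chosen rows and on all columns of $B$ except the one being expressed. Each remaining row satisfies the relation independently with probability at most $\tau$. At least $h-2j_0\ge(\tau+\eta/2)n$ of them must do so. By F2 this has probability at most $2e^{-\eta^2n/2}$, which completes the proof. ∎

### A.3 Proof of Theorem 1(i)

The hypothesis gives $s<n$ and $n-2m\ge\{\psi(s)+2\eta\}n$. Fix $n$. Choose $R_r\to\infty$ and $\beta^r\in\Theta_s$ such that
$$P\{D_m(\hat\beta,\beta^r)>R_r\}\to\Pi_m(\hat\beta).$$
Pass to a subsequence on which the support $\mathcal A$ of $\beta^r$ is constant. Pass to a further subsequence on which, for every nonempty $F\subseteq\mathcal A$, the normalized restriction $\beta^r_F/\|\beta^r_F\|$ converges to a vector $w_F$. The set $\mathcal W$ of these limits is nonrandom and has at most $2^n$ elements.

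By Fatou's lemma, $\Pi_m(\hat\beta)$ is at most the probability that $D_m(\hat\beta,\beta^r)>R_r$ for infinitely many $r$. On that event, (3) provides, for infinitely many $r$, vectors $\gamma^r\in\Theta_s$ and sets $J_r$ of size $n-2m$ with
$$\|\gamma^r-\beta^r\|>R_r,\qquad \|X_{J_r}(\gamma^r-\beta^r)\|\le n+2\|e\|.$$
Along a subsequence, $J_r=J$ and the support $S$ of $\gamma^r$ are constant, and $(\gamma^r-\beta^r)/\|\gamma^r-\beta^r\|$ converges to a unit vector $v$. Then $X_Jv=0$.

The slopes of $v$ outside $S$ form a multiple of $w_{\mathcal A\setminus S}$, or vanish if $\mathcal A\subseteq S$. Thus $v\in\mathcal V$ with $k=s$. By Lemma 3, the probability that such a $v$ exists tends to zero as $n\to\infty$, uniformly in $\mathcal W$. ∎

### A.4 Proof of Theorems 1(ii) and 2

We use only two properties of the design, and both hold under either theorem. First, $B$ has integer entries with $EB_{ij}^2\le C\nu$. Second, some fixed column of $B$ is constant on at least $\tau n-o_P(n)$ rows.

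We also record a consequence of (2) and D3. If $k\le n$ and $\lambda(k)\ge\eta$, then
$$k\to\infty,\qquad \log(d/k)\ge\tfrac\eta2\log(e\nu k)\to\infty.\tag{7}$$

Fix $T$ and $R>0$. Given $(X,e)$, call $\beta$ *safe* if $\|T-\beta\|\le R$ under every alteration of at most $m$ responses. Put $h=\max(n-2m,0)$. Then
$$\beta,\beta'\text{ safe},\quad X_J\beta=X_J\beta',\quad |J|\ge h\quad\Longrightarrow\quad\|\beta-\beta'\|\le2R.\tag{8}$$
Indeed, the two samples differ in at most $2m$ responses, so a single sample is within $m$ alterations of both.

It suffices to find a random $\beta$, independent of $(X,e)$, that is safe with probability $o(1)$, uniformly in $T$ and $R$. By passing to subsequences we may treat two cases separately.

*Case 1: $h\le s$ or $h\le(\tau-2\eta)n$.* If $h\le s$, let $V$ be the coordinate space of the intercept and the first $s$ slopes. Otherwise let $V$ be the coordinate space of the intercept and the distinguished column. With probability tending to one, some nonzero $v\in V$ has $X_i^Tv=0$ on $h$ rows.

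On this event, (8) shows that the safe set meets each line in $V$ parallel to $v$ in a set of diameter at most $2R$. A uniform point in a ball of radius $\Lambda$ in $V$ is then safe with probability at most $C_VR/\Lambda$, where $C_V$ depends only on $\dim V$. Take $\Lambda=nC_VR$.

*Case 2: $h>s$ and $h>(\tau-2\eta)n$.* Since $h\le\{\psi(s)-2\eta\}n$, the largest of the three terms in (2) is $\lambda(s)$. Hence $h\le(1-2\eta)\lambda(s)n$, and (7) applies with $k=s$. We use the counting method of coin weighing [8,19].

Take $s$ disjoint blocks of $L=\lfloor d/s\rfloor$ discrete columns. Choose one column uniformly from each block, independently, and let $\omega$ be the indicator vector of the choices. Put $\beta=3R\omega$ and $J=\{1,\ldots,h\}$.

Let $\bar z=E(X_J\omega\mid X)$. Independence of the choices gives $E\|X_J\omega-\bar z\|^2\le C\nu sh$. By Markov's inequality, with probability $1-o(1)$ the integer vector $X_J\omega$ lies within distance $\sqrt{\nu sh}\,\log s$ of $\bar z$.

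A volume comparison shows that this ball contains at most $(C\sqrt{\nu s}\log s)^h$ integer points. By (8), each point arises from at most one safe choice. The probability of safety is therefore at most
$$o(1)+(C\sqrt{\nu s}\log s)^hL^{-s}\le o(1)+\exp\{-(2\eta-o(1))\,s\log(d/s)\}=o(1).\qquad∎$$

### A.5 Proof of Theorem 3

Let $M$ be the largest number of zeros of $Xv$ over nonzero $v\in\Theta_k$. Note that $\Theta_k=\Theta_s-\Theta_s$.

If $n-2m\le M$, apply (8) to pairs whose difference is a large multiple of a maximizing $v$. This gives $\sup_\beta D_m(T,\beta)=\infty$ for every $T$. If $n-2m>M$, compactness shows that $\|X_Jv\|$ is bounded away from zero over unit vectors $v\in\Theta_k$ and sets with $|J|=n-2m$. Then (3) gives $\sup_\beta D_m(\hat\beta,\beta)<\infty$. Thus, as in the equivariant theory [2,3],
$$\max_T\varepsilon_n^*(T)=\frac1n\Big\lfloor\frac{n-M-1}2\Big\rfloor_+ .$$
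Both assertions follow once we prove $M/n=\psi(k)+o_P(1)$.

Lemma 3 with $\mathcal W$ empty gives the upper bound. Clearly $M\ge\min(k,n)$ and $M\ge\tau n-o_P(n)$. It remains to assume $k\le n$ and $\lambda(k)\ge\eta$, and to show that
$$M\ge h-o_P(n),\qquad h=\lfloor(1-\eta)\min\{1,\lambda(k)\}\,n\rfloor.$$
We combine a second moment bound with concentration, a device due to Frieze [20].

*A local limit estimate.* By D1, every entry of $B$ has variance between $c\nu$ and $C\nu$. The lower bound follows by expanding the characteristic function at zero. For a signed sum $U$ of $t$ entries from distinct columns, with variance $V$,
$$\sup_{x\in\mathbb Z}\Big|\sqrt{2\pi V}\,P(U=x)-e^{-(x-EU)^2/(2V)}\Big|\to0\tag{9}$$
uniformly as $t\to\infty$. To see this, apply Fourier inversion to $(U-EU)/\sqrt V$. Its characteristic function converges to the normal one by Lyapunov's theorem. By D1 it is bounded by $e^{-cy^2}$ on the interval of integration, so dominated convergence applies.

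*The second moment.* There are at least $d/\lceil\log k\rceil$ columns whose variances all equal $\{1+O(1/\log k)\}\varsigma^2$, for some $\varsigma^2$. Order them by their means and form $k$ consecutive blocks of size $L=\lfloor d/(k\lceil\log k\rceil)\rfloor$. By (7), $\log L\sim\log(d/k)$.

For a selection $\omega=(\omega_1,\ldots,\omega_k)$ of one column from each block, put
$$U_i(\omega)=\sum_{r=1}^k(-1)^rB_{i\omega_r}.$$
The means are monotone and of size $O(\sqrt\nu)$, so $|EU_i(\omega)|\le C\sqrt\nu$. By (9), uniformly in $\omega$,
$$P\{U_i(\omega)=0\}=(1+o(1))\rho,\qquad \rho=(2\pi k\varsigma^2)^{-1/2}.$$

Suppose $\omega$ and $\omega'$ agree in exactly $g$ blocks. We claim that, given the columns of $\omega$, the probability that $U_i(\omega')=0$ is at most
$$(1+o(1))\,\rho\,(C\sqrt{\nu k})^{g/k}.\tag{10}$$
For $g\le k/2$, apply (9) to the $k-g$ new terms and use $(1-g/k)^{-1/2}\le2^{g/k}$. For $g>k/2$, Lemma 1 and concavity of the logarithm bound the probability by
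$$C\{1+\nu(k-g)\}^{-1/2}\le C(\nu k)^{-(1-g/k)/2}.$$
This implies (10) after enlarging $C$, because $g/k>1/2$.

Let $\mathcal N$ count the selections with $U_1(\omega)=\cdots=U_h(\omega)=0$, and put $x=(C\sqrt{\nu k})^{h/k}$. Two independent uniform selections agree in a Binomial$(k,1/L)$ number of blocks. Since the rows are independent,
$$\frac{E\mathcal N^2}{(E\mathcal N)^2}\le e^{o(n)}\Big(1+\frac xL\Big)^k.$$
The choice of $h$ gives $\log x\le(1-\eta+o(1))\log(d/k)$, so $x/L\to0$. By the Cauchy–Schwarz inequality, $P(\mathcal N>0)\ge e^{-o(n)}$.

*Concentration.* Let $M'\le M$ be defined like $M$, using only the columns $[\mathbf 1,B]$. We have shown that $P(M'\ge h)\ge e^{-o(n)}$. Changing one row of $B$ changes $M'$ by at most one. Hence F2 gives first $EM'\ge h-o(n)$ and then $M'\ge h-o_P(n)$. Since $\eta$ is arbitrary, the proof is complete. ∎
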